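# A Four-Point Counter-Example to Tomek's Consistency Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomek claimed that the subset *C* selected in his second modification of the condensed nearest neighbor rule classifies all the training data correctly. Toussaint refuted the claim with six points in the plane, and observed that adding points brings the error rate arbitrarily close to one. This note gives a simpler proof, which uses four points and checks three pairs. The same calculation yields, for every *n* ≥ 4, a planar set of *n* points of which *n* − 3 are misclassified. For distinct points in Euclidean space divided into two non-empty classes, no counter-example has fewer than four points, and none with *n* points has more than *n* − 3 errors.

## 1. Introduction

In the two-class classification problem we are given a training set *D* of *n* distinct points in Euclidean space, each labeled as class 1 or class 2. We assume throughout that both classes occur. The *nearest neighbor rule* (NN-rule) [CH67] using a subset *E* of *D* gives a query point the label of the closest member of *E*. If every point of *D* receives its own label in this way, *E* is called *training-set consistent*.

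Hart [Ha68] introduced the condensed nearest neighbor rule (CNN) to find a small subset with this property. Tomek [To76a] proposed to restrict the choices made by CNN to a subset *C* of points lying near the opposite class, and asserted that *C* is training-set consistent. This subset, also known as the Gabriel edited set, is still used to build classifiers [ZE26]. Schemes based on the Voronoi diagram generally retain more points, and preserve the whole decision boundary [TBP84], [Ep21].

Toussaint [To94] showed that Tomek's assertion is false. His example, the simplest earlier one known to us, has three points in each class. The reader checks nine opposite-class pairs from a figure, and a separate remark extends the example to any larger number of points and to error rates arbitrarily close to one.

We keep Toussaint's strategy, which is to let only one pair survive into *C* and to put many points on the wrong side of its bisector. The simplification is to make one class a single point, placed at the origin. Only three kinds of pair then arise, however large *n* is, so one short calculation proves both the counter-example and its extension.

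## 2. Tomek's Subset

Let *x* and *y* be points of *D* with midpoint *m*. Say that a third point *z* of *D* *blocks* the pair (*x*, *y*) if it lies inside the sphere with diameter *xy*. Since |*z* − *m*|² − |*x* − *m*|² = (*x* − *z*)·(*y* − *z*), this happens exactly when

$$(x-z)\cdot(y-z)<0 .$$

The unblocked pairs are the *Gabriel pairs* of *D* [GS69]. Tomek's subset *C* consists of the endpoints of all unblocked pairs whose members belong to different classes. Some authors also count a third point on the sphere as blocking. Every argument below is valid under either convention.

Tomek's claim is that the NN-rule using *C* makes no error on *D*. We prove the following form of Toussaint's refutation.

**Theorem:** *For every n ≥ 4 there is a two-class set D of n points in the plane such that the NN-rule using C misclassifies n − 3 points of D.*

In particular, *C* need not be training-set consistent, and its error rate on *D* can be arbitrarily close to one.

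## 3. The Counter-Example

Let class 2 consist of the single point *q* = (0, 0), and let class 1 consist of

$$p=(1,0),\qquad r=(2,2),\qquad x_k=(0,k)\quad\text{for } k=5,\dots,n+1 .$$

These are *n* points in all (see Fig. 1). The opposite-class pairs are as follows.

(a) The pair (*p*, *q*) is unblocked. Its circle reaches only to height 1/2, and all other points have height at least 2.

(b) The pair (*r*, *q*) is blocked by *p*, since (*r* − *p*)·(*q* − *p*) = −1 < 0.

(c) Each pair (*xₖ*, *q*) is blocked by *r*, since (*xₖ* − *r*)·(*q* − *r*) = 8 − 2*k* < 0.

Hence *C* = {*p*, *q*}. The NN-rule using *C* therefore assigns class 2 to the points with abscissa less than 1/2, and class 1 to those with abscissa greater than 1/2. It misclassifies exactly the *n* − 3 points *xₖ*. ∎

```
   x6  o :
   x5  o :
         :
         :
         :     o r
         :
    q  * : o p
```

**Fig. 1:** The example for *n* = 5. Circles belong to class 1 and the star to class 2. The dotted line is the decision boundary of *C*. Omitting *x*₆ gives the four-point example.

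## 4. Concluding Remarks

The proof is complete, and uses none of the following remarks. The first two show that the example cannot be improved in size, number of errors, or dimension.

*Size and number of errors.* In any dimension, if *n* ≥ 3 then at least three points of *D* are classified correctly, however ties are broken. To see this, split *D* into any two non-empty parts and take a shortest pair with one member in each. This pair is unblocked, because a third point inside or on its sphere would be strictly closer to both members, and would form a shorter such pair with one of them. This is the standard argument that minimum spanning tree edges are Gabriel pairs (see [MS80] and the proof of Lemma 1 in [Ep21]).

Splitting *D* by class shows that *C* has at least two points. Each point of *C* is its own nearest neighbor and is classified correctly, so we are done if *C* = *D*. Otherwise let *x* be a point of *D* − *C* closest to *C*, and let *c* be any nearest neighbor of *x* in *C*. Splitting *D* into *C* and *D* − *C* shows that (*x*, *c*) is unblocked. Since *x* is not in *C*, it has the same class as *c*, and is a third correctly classified point. Thus there are at most *n* − 3 errors. For *n* = 2 we have *C* = *D*, so a counter-example needs at least four points.

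*Dimension.* Tomek's claim is true on a line, where the unblocked pairs are the consecutive ones. Divide *D* into maximal runs of consecutive points of the same class. Any end of a run that faces another run belongs to *C*, and is closer to each point of its own run than is any point beyond that end. Hence every point has its nearest neighbors in *C* within its own run.

*Errors in both classes.* Toussaint's example misclassifies a point of each class. This feature can be recovered by applying the half-turn that exchanges *p* and *q*. Add to class 2 the point *r*′ = (−1, −2) and any positive number of points *x*′ₗ = (1, −*l*) with *l* ≥ 5. The pair (*p*, *q*) remains unblocked. The other opposite-class pairs containing *p* or *q* are blocked, by (b), (c) and symmetry. All the remaining opposite-class pairs are blocked by the origin *q*, because

$$r\cdot r'=-6,\qquad r\cdot x'_l=2-2l,\qquad x_k\cdot r'=-2k,\qquad x_k\cdot x'_l=-kl$$

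are negative. So again *C* = {*p*, *q*}. For any prescribed class sizes of at least three each, this gives a set in which all but two points of each class are misclassified.
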